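# The Weighted Rank-Sum Test of Conditional Distributions with Slowly Converging Weights and No Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted rank-sum test of Hu and Lei compares two conditional distributions using an estimated covariate density ratio. Its validity with an equal sample split rests on an unverified condition: that the bias from the weights is $o(n^{-1/2})$. We show that this condition can fail and is not needed. In two settings the bias is asymptotically a centered Gaussian that at most doubles the variance under an equal split, and an explicit rescaling restores the level.

In the first setting, the log density ratio is drawn from a Gaussian process prior on a cube, with any positive Hölder exponent, and the weights are posterior predictive odds. The result holds for every score learner and every conditional law, with no rate condition. The level is averaged over an arbitrary set of density ratios of positive prior probability, and averaging cannot be dropped.

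In the second setting, the classifiers are nested logistic regressions on local bases with small approximation error, and the score is slightly dithered. The level then holds without averaging for up to $n^{2/3-\epsilon}$ features, where the error of the weights is nearly $n^{-1/6}$. The exponent $2/3$ is sharp.

## 1 Introduction

Let $P_1$ and $P_2$ be two laws of a covariate–response pair $Z=(X,Y)$. The covariate shift hypothesis is
$$H_0:\quad Y\mid X\text{ has the same law under }P_1\text{ and }P_2 .$$
It underlies importance weighting in transfer learning and invariance in causal prediction. Hu and Lei (2020) test it by splitting the data. A fitting sample yields an estimate $\hat g$ of the covariate density ratio $g$, together with a score, usually the ratio of the odds from a marginal and a joint classifier. A ranking sample then yields a $\hat g$-weighted rank sum of the scores.

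The test needs only classifiers, and it performs well with an equal split. The reason has been unclear, because even a parametric $\hat g$ has an error as large as the standard error of the rank sum. Assumption 2(b) of Hu and Lei postulates that this error is nearly uncorrelated with the ranks. They support it with a Gaussian example and simulations, and they expect it to hold for good score estimators. Two examples, both justified in Section 4.1, show that the matter is delicate.

**Example 1: A perfect joint classifier.** Suppose the joint classifier has no error. Under $H_0$ the score is then $\hat g/g$, which is exactly the error of the weights. With a slowly converging $\hat g$, the type I error tends to one.

**Example 2: A score that ignores the response.** Suppose the score is a fixed function of $X$ and the weights come from a Gaussian process classifier. The prior-averaged type I error at nominal level $0.05$ tends to $0.122$. The postulated condition fails, but the limit does not depend on how slowly $\hat g$ converges.

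Our results rest on the following principle. The error of the weights may be far larger than $n^{-1/2}$, provided that the score cannot predict it. The rank sum sees only one linear functional of that error, and a likelihood fit estimates each such functional with variance $O(1/n)$. We prove three statements.

1. **Arbitrary learners, no rate.** With Gaussian process weights, a rescaled statistic is asymptotically standard normal for every score computed from the fitting sample. This holds on average over any set of density ratios of positive prior probability (Theorem 1). Under the same prior, the test retains root-$n$ local power (Proposition 2).
2. **Nested classifiers, no averaging.** With nested logistic regressions on local bases, small approximation error and a slight dither, the same limit holds for nonrandom $g$ with up to $n^{2/3-\epsilon}$ features. If the joint model is polynomially larger than the marginal model, the condition of Hu and Lei is true (Theorem 2).
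3. **A sharp exponent.** With $n^{2/3+\epsilon}$ features the type I error can tend to one, even when both models are correct (Theorem 3).

**Related work.** No nontrivial test is valid over the whole null hypothesis (Shah and Peters, 2020; Lee, Cha and Kim, 2024). The guarantees for the weighted tests of Lee, Cha and Kim and of Bordino and Berrett (2025) depend on the size of the error in $\hat g$. So does the coverage bound of Lei and Candès (2021) for weighted conformal prediction with a general score. The closest work is Chen and Lei (2024). They note that the weighted rank sum is not Neyman orthogonal, and they debias it by estimating a further nuisance function under a product-rate condition. We keep the original statistic and change only its standard error.

Several ideas used here are classical. An efficient estimator is asymptotically independent of its difference from another regular estimator (Hausman, 1978), and superefficiency is confined to null sets (Le Cam, 1953). Prior independence between nuisance functions hides worst-case bias (Ritov, Bickel, Gamst and Kleijn, 2014). Bernstein–von Mises theorems for Gaussian process priors at a fixed truth need smoothness conditions (Ray and van der Vaart, 2020). Our Lemma 3 gives up the fixed truth, and in exchange covers rough priors and data-dependent functionals. The exponent $2/3$ also appears for classical likelihood tests (Portnoy, 1988; Fan, Demirkaya and Lv, 2019).

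## 2 Background

### 2.1 Problem formulation

We treat population membership as random. The observations are i.i.d. copies of $(Z,L)$, where $Z\sim P_1$ given $L=0$ and $Z\sim P_2$ given $L=1$. The class probabilities are $\pi_1,\pi_2$. The pooled law of $Z$ is $\mu$, and $\mu[b]=\int b\,d\mu$. Put
$$\eta(x)=\mathbb P(L=1\mid X=x),\qquad f=\log\frac{\eta}{1-\eta},\qquad w=\eta(1-\eta),\qquad g=\frac{\pi_1}{\pi_2}e^{f}.$$
Then $H_0$ says that $\mathbb P(L=1\mid Z)=\eta(X)$, or equivalently that $dP_2=g\,dP_1$.

There are $n$ fitting and $m$ ranking observations, with $m\to\infty$ and $m=O(n)$. Let $\mathcal D$ consist of the fitting sample and any random seed used in training. From $\mathcal D$ we compute an estimate $\hat f$ and the corresponding $\hat\eta,\hat w,\hat g$, using class frequencies for $\pi_1,\pi_2$. We also compute a real-valued score function $V$. If the score uses fresh noise at each ranking point, we regard that noise as an extra coordinate of $Y$.

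### 2.2 The weighted rank sum

Let $I_1,I_2$ index the ranking points from the two populations, with sizes $m_1,m_2$. Let $\zeta_j$ be independent uniform variables, and put $D_{ij}=1(V_i<V_j)+\zeta_j1(V_i=V_j)$. Define
$$\bar U=\frac{\sum_{i\in I_1}\sum_{j\in I_2}\hat g(X_i)D_{ij}}{m_2\sum_{i\in I_1}\hat g(X_i)},\qquad \hat H_i=\frac1{2m_2}\sum_{j\in I_2}\operatorname{sign}(V_i-V_j).$$
The statistic of Hu and Lei can be written as
$$\hat T=\frac{\sqrt m\,(1/2-\bar U)}{\hat\sigma},\qquad \hat\sigma^2=\frac m{m_1}\widehat{\operatorname{Var}}_{i\in I_1}\{\hat g(X_i)\hat H_i\}+\frac{m}{12m_2}.$$

## 3 Accounting for estimated weights

### 3.1 The bias and its variance

Define
$$H(z)=\frac12\int\operatorname{sign}\{V(z)-V(z')\}\,dP_2(z'),\qquad h=\frac{H}{\pi_2(1-\eta)},$$
$$\Delta=\frac{P_1[\hat gH]}{P_1[\hat g]},\qquad \sigma^2=\frac{P_1[g^2H^2]}{\pi_1}+\frac1{12\pi_2}.$$
By Lemma 1, $\hat T$ is approximately a standard normal variable plus $\sqrt m\,\Delta/\sigma$. Assumption 2(b) of Hu and Lei amounts to $\sqrt m\,\Delta=o_P(1)$.

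We consider two ways of fitting the weights. Each comes with a space $\mathcal U$ of functions of $x$ and a seminorm $\|\cdot\|$.

* **(G) Gaussian process classification.** Here $\hat\eta$ is the posterior mean of $\eta$ given the fitting pairs $(X_i,L_i)$, under a centered Gaussian prior $\Pi$ for $f$ with covariance $k$. The space $\mathcal U$ is the reproducing kernel Hilbert space of $k$, with its norm.
* **(N) Nested logistic regression.** Here $\hat f$ is the maximum likelihood estimate over a linear space $\mathcal M$, which is contained in the model of the joint classifier. We take $\mathcal U=\mathcal M$ and $\|\cdot\|=0$.

In both cases the asymptotic variance of $\sqrt m\,\Delta/\sigma$ will be
$$\tau^2=\frac m{\sigma^2}\sup_{u\in\mathcal U}\{2\mu[whu]-Q(u)\},\qquad Q(u)=\|u\|^2+n\mu[wu^2].$$
Since $P_2[H^2]\le1/12$, we have $\mu[wh^2]=P_1[g^2H^2]/\pi_1+P_2[H^2]/\pi_2\le\sigma^2$. Therefore
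$$\tau^2\le m/n, \tag{1}$$
whatever the complexity of $\mathcal U$.

### 3.2 The algorithm

**Algorithm 1.**

1. Compute $\hat f$, $V$ and $\hat T$ as in Section 2.
2. For each of the $m$ ranking points, put $b_i=(m/m_2)e^{\hat f(X_i)/2}\hat H_i$.
3. In case (G), let $\mathbf A=\mathbf M(\mathbf I+\mathbf M)^{-1}$, where $\mathbf M_{ij}=(n/m)\sqrt{\hat w_i\hat w_j}\,k(X_i,X_j)$. In case (N), let $\mathbf A$ be the orthogonal projection onto $\{(\sqrt{\hat w_i}\,u(X_i))_i:u\in\mathcal M\}$.
4. Put $\hat\tau^2=b^{\mathsf T}\mathbf Ab/(n\hat\sigma^2)$ and $\tilde T=\hat T/\sqrt{1+\hat\tau^2}$.
5. Reject if $\tilde T\ge\Phi^{-1}(1-\alpha)$.

By (1), a conservative shortcut for an equal split is to divide $\hat T$ by $\sqrt2$.

## 4 Asymptotic properties

### 4.1 Arbitrary score learners

**Assumption 1.** The covariate has a fixed density on $[0,1]^p$ that is bounded away from zero. The function $f$ is drawn from $\Pi$, and $\mu$ does not depend on $f$. For some $\gamma>0$ and $C<\infty$, we have $\mathbb E\{f(x)-f(x')\}^2\le C|x-x'|^{2\gamma}$.

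The usual estimation rate at this smoothness is $n^{-\gamma/(2\gamma+p)}$, whose exponent can be arbitrarily small. The conditional law of $Y$ and the score learner are unrestricted and may change with $n$. The learner may use $\hat g$, and it may know $\mu$ and $\Pi$.

**Theorem 1.** *Suppose that $H_0$ and Assumption 1 hold, and use weights (G). For every score learner:*

*(a) For every measurable set $\mathcal B$ with $\Pi(\mathcal B)>0$ and every $x$,*
$$\mathbb P(\tilde T\le x\mid f\in\mathcal B)\to\Phi(x).$$
*Moreover $\hat\tau^2=\tau^2+o_P(1)$.*

*(b) If $m=o(n)$, then $\mathbb P(\hat T\le x\mid f)\to\Phi(x)$ in $\Pi$-probability.*

*(c) The reweighted law of the score satisfies*
$$\sup_t\left|\frac{P_1[\hat g\,1(V\le t)]}{P_1[\hat g]}-P_2(V\le t)\right|=O_P\!\left(\frac{\log n}{\sqrt n}\right).$$

If $\Pi$ has full support, $\mathcal B$ may be any sup-norm ball around any continuous function. By bounded convergence, (a) also implies that the type I error given $f$ tends to $\alpha$ at $\Pi$-almost every $f$ where it has a limit.

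Part (b) replaces the usual requirement $m\|\hat g-g\|_2^2\to0$ by $m/n\to0$. Part (c) bounds the population calibration error of weighted conformal $p$-values (Tibshirani et al., 2019) at all levels simultaneously.

**Remark 1.** The bound (1) is attained. Suppose that $\mathcal U$ is dense in $L^2(\mu_X)$ and that $V$ is a fixed function of $X$ with a continuous law. Then
$$n\sigma^2\tau^2/m=\sup_u\{2\mu[whu]-\mu[wu^2]-\|u\|^2/n\}\to\mu[wh^2]=\sigma^2 .$$
For $m=n$, the uncorrected test therefore has limiting average size $1-\Phi(1.645/\sqrt2)=0.122$. This is Example 2.

The next result shows that the averaging and the choice of weights are both essential. Write $\operatorname{Gini}(a)=\iint|a(z)-a(z')|\,d\mu\,d\mu$.

**Proposition 1.** *Let $m\asymp n$.*

*(a) Fix a null distribution with bounded $f$. Take any weights with $\|\hat f-f\|_\infty=o_P(1)$ and $\sqrt n\operatorname{Gini}(\hat g/g)\to\infty$ in probability. With the score $V=\hat g/g$, we have $\hat T\to\infty$ in probability.*

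*(b) In Theorem 1, replace $\hat g$ by $a\hat g$, where $a$ is a $\mathcal D$-measurable function of $x$ with $\|a-1\|_\infty=o_P(1)$. If $\sqrt n\operatorname{Gini}(a)\to0$ in probability, Theorem 1(a) still holds. If $\sqrt n\operatorname{Gini}(a)\to\infty$ in probability, the score $V=a$ gives $\hat T\to\infty$ in probability.*

### 4.2 Nested logistic classifiers

By Proposition 1(a), a guarantee at every $g$ must restrict the learner. We use the ratio-of-classifiers score of Hu and Lei.

Let $\mathcal M\subset\mathcal J$ be spaces of bounded functions of $x$ and of $(x,y)$, with dimensions $d$ and $D$. Fit both logistic regressions on the same fitting sample, obtaining $\hat f=\hat f_{\mathcal M}$ and $\hat f_{\mathcal J}$. Put $\rho=\sqrt{D/n}$ and
$$V=\hat f_{\mathcal M}(X)-\hat f_{\mathcal J}(X,Y)+\frac{\rho}{\log n}\,\varepsilon, \tag{2}$$
where $\varepsilon$ is a fresh standard normal variable at each ranking point. The dither smooths the ranks. It is of smaller order than $\rho$, the scale of the estimation noise in $\hat f_{\mathcal J}$.

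For $U\in\{\mathcal M,\mathcal J\}$, write $(K_Uy)(z)=\sum_{i\le n}K_U(z,i)y_i$ for the least squares fit in $U$ to values $y_i$ at the fitting points, with weights $w(X_i)$.

**Assumption 2.** There are constants $C,\epsilon>0$ such that:

(a) $\|f\|_\infty\le C$, and $\|u\|_\infty^2\le Cd\,\mu[u^2]$ for all $u\in\mathcal M$.

(b) With probability tending to one, both least squares fits are unique and, for all $z$ and $i$,
$$\sum_j|K_U(z,j)|\le C,\qquad \mu[|K_U(\cdot,i)|]\le \frac Cn,\qquad |K_U(z,i)|\le\frac{C\dim U}{n}.$$

(c) $n^\epsilon\le D\le n^{2/3-\epsilon}$, and $\beta=\inf_{u\in\mathcal M}\|f-u\|_\infty$ satisfies $n\beta^2\le n^{-\epsilon}\sqrt D$.

The conditions on the spaces hold for partition bases. Suppose that each cell has mass of order $1/\dim U$ and carries a bounded number of bounded features, whose conditional Gram matrix is bounded below. By Bernstein's inequality and a union bound, the empirical masses and Gram matrices have the same properties. Then $K_U(z,i)$ is $O(\dim U/n)$ when $z$ and $Z_i$ share a cell, and zero otherwise.

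**Theorem 2.** *Use weights (N) and the score (2). Along every sequence of null distributions satisfying Assumption 2, $\tilde T\rightsquigarrow N(0,1)$. If in addition $d\le n^{-\epsilon}D$, then $\sqrt n\,\Delta=o_P(1)$ and $\hat T\rightsquigarrow N(0,1)$.*

The stochastic error of the weights is of order $\sqrt{d/n}$, which may be nearly $n^{-1/6}$.

For a nonparametric example, let $X$ have a density on $[0,1]^p$ bounded above and below, and let $f$ lie in a Hölder ball of smoothness $s>p/2$. Let $\mathcal M$ consist of piecewise polynomials of degree $\lfloor s\rfloor$ on a regular grid. Let $\mathcal J$ add their products with a fixed bounded feature vector $\phi(y)$ satisfying $\operatorname{Var}\{\phi(Y)\mid X\}\succeq cI$. Assumption 2 holds for $d\asymp n^\theta$ whenever $2p/(4s+p)<\theta<2/3$. The conditional law of $Y$ need not even be continuous in $x$.

**Theorem 3.** *Let $m=n$ and $D=2d$, with $n^{2/3+\epsilon}\le D\le n^{1-\epsilon}$. There are null distributions and spaces satisfying Assumption 2(a,b), with $\beta=0$, for which weights (N) and the score (2) give $\hat T\to\infty$ and $\tilde T\to\infty$ in probability.*

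### 4.3 Local alternatives

The correction factor is bounded in probability whenever $\hat f$ is. So $\tilde T$ diverges under any fixed alternative where $\hat T$ does. The following result describes the local cost.

**Proposition 2.** *Under Assumption 1 and with weights (G), suppose that*
$$\mathbb P(L=1\mid Z,f)=\eta(X)+n^{-1/2}w(X)\psi(Z),$$
*where $\psi$ is bounded and $\mathbb E[\psi(Z)\mid X]=0$. Put $\delta_n=-\sqrt{m/n}\,\mu[w\psi h]/\sigma$. Then, under the joint law of $f$ and the data,*
$$(\hat T-\delta_n)/\sqrt{1+\hat\tau^2}\rightsquigarrow N(0,1).$$
*With the true weights and the same score, $\hat T-\delta_n\rightsquigarrow N(0,1)$.*

With an equal split, not knowing $g$ thus reduces the noncentrality by a factor of at most $\sqrt2$.

## 5 Discussion

The two settings prevent the score from predicting the error of the weights in different ways. In Theorem 1 the error has mean zero given everything the learner has seen. In Theorem 2 the two classifiers make the same first-order error within $\mathcal M$, and it cancels in their difference.

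Theorem 1 is an average-case statement and assumes that the shift is drawn independently of the response mechanism. It allows neural networks as score learners. It covers other weight estimators, including the posterior mode, only through Proposition 1(b). We do not know whether Theorem 2 holds without the dither or for nonlocal bases, and we have not studied finite-sample accuracy.

## A Auxiliary lemmas

The first lemma is a version of the U-statistic expansion of Hu and Lei.

**Lemma 1.** *Suppose that $\|f\|_\infty=O_P(1)$, $\|\hat f-f\|_\infty=o_P(1)$, and $dP_2/dP_1=g\{1+o(1)\}$ uniformly. Then*
$$\hat T=\{1+o_P(1)\}(N+\sqrt m\,\Delta/\sigma),$$
*where the law of $N$ given $(f,\mathcal D)$ tends to $N(0,1)$ in probability.*

*Proof.* Condition on $f$, $\mathcal D$ and the ranking labels. Since $P_2[H]=0$, we have $\Delta=o_P(1)$. Up to a factor $1+o_P(1)$, the quantity $1/2-\bar U-\Delta$ is a two-sample U-statistic with the bounded, centered kernel $\hat g(X_i)(1/2-D_{ij}-\Delta)$.

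Its first projection is uniformly within $o_P(1)$ of $gH$. Its second projection is uniformly within $o_P(1)$ of a variable that is uniform on $[-1/2,1/2]$. The degenerate remainder has variance $O_P(m^{-2})$. The Lindeberg theorem gives asymptotic variance $\sigma^2/m$, where $\sigma^2\ge1/12$.

Finally, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|\hat H_i-H(Z_i)|=o_P(1)$, so $\hat\sigma/\sigma\to1$. ∎

**Lemma 2.** *Suppose in addition that $\|u\|_\infty^2\le\epsilon_nQ(u)$ on $\mathcal U$, where $\epsilon_n=O_P(n^{-c})$ for some $c>0$ and is nonrandom given $f$. Then:*

*(a) $\|u\|^2+\sum_{i\le n}\hat w(X_i)u(X_i)^2=\{1+o_P(1)\}Q(u)$ uniformly on $\mathcal U$, where the sum is over the fitting points.*

*(b) $\hat\tau^2=\tau^2+o_P(1)$.*

*Proof.* We use the dimension-free form of Rudelson's inequality (Oliveira, 2010). If $v_1,\dots,v_n$ are i.i.d. vectors in a Hilbert space with $|v_i|^2\le\epsilon$ and $\|\sum\mathbb Ev_i\otimes v_i\|\le1$, then
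$$\mathbb E\Big\|\sum(v_i\otimes v_i-\mathbb Ev_i\otimes v_i)\Big\|\le C\big(\sqrt{\epsilon\log n}+\epsilon\log n\big).$$
Apply it given $f$, in the space $(\mathcal U,Q)$, to the functionals $u\mapsto\sqrt{w(X_i)}\,u(X_i)$. Since $\hat w/w\to1$ uniformly, (a) follows.

For (b), both sides vanish in the limit if $m/n\to0$, because $0\preceq\mathbf A\preceq\mathbf I$. Passing to subsequences, we may assume $m\asymp n$. Let $\mu_m$ be the empirical law of the ranking points, and put $\hat h_i=b_i/\sqrt{\hat w_i}$. Maximizing a quadratic gives
$$\hat\sigma^2\hat\tau^2/m=\sup_u\{2\mu_m[\hat w\hat hu]-\|u\|^2-n\mu_m[\hat wu^2]\}.$$
As in (a), the quadratic part equals $\{1+o_P(1)\}Q(u)$.

For the linear part, $\max_i|\hat w_i\hat h_i-(wh)(Z_i)|=o_P(1)$, so $|\mu_m[(\hat w\hat h-wh)u]|\le o_P(1)\sqrt{Q(u)/n}$. The squared dual norm of $u\mapsto(\mu_m-\mu)[whu]$ has conditional mean $O_P(\epsilon_n/m)$. Hence the supremum differs from that in the definition of $\tau^2$ by $o_P(1/n)$. ∎

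In the next lemma, $\mathbb E_*$ denotes expectation given $\mathcal D$, so that $f$ is integrated over its posterior. Put $r=\eta-\hat\eta$ and $\hat Q(u)=\|u\|^2+n\mu[\hat wu^2]$.

**Lemma 3.** *Under $H_0$ and Assumption 1, with weights (G):*

*(a) The hypotheses of Lemmas 1 and 2 hold.*

*(b) There is a $\mathcal D$-measurable $C_n=O_P(1)$ such that $\mathbb E_*(\mu[rb])^2\le C_n\|b\|_\infty^2/n$ for all bounded $\mathcal D$-measurable functions $b$.*

*(c) If also $\|b\|_\infty=O_P(1)$, then for each $\theta$,*
$$\mathbb E_*e^{\mathrm i\theta\sqrt n\,\mu[rb]}=e^{-\theta^2n\Gamma/2}+o_P(1),\qquad\Gamma=\sup_u\{2\mu[\hat wbu]-\hat Q(u)\}.$$

*Proof.* (a) Extend the fitting sample to an infinite sequence. The paths of $f$ are continuous and $X$ has full support, so $f$ is almost surely a function of $(X_i,L_i)_{i\ge1}$. Martingale convergence in $C([0,1]^p)$ gives $\|\hat\eta-\eta\|_\infty\to0$, and hence $\|\hat f-f\|_\infty\to0$, almost surely.

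Every $u\in\mathcal U$ satisfies $|u(x)-u(x')|\le C\|u\||x-x'|^\gamma$. Averaging over a ball of radius $t$ gives $u(x)^2\le Ct^{-p}\mu[u^2]+Ct^{2\gamma}\|u\|^2$. The choice $t=n^{-1/(2\gamma+p)}$ yields $\epsilon_n=O_P(n^{-2\gamma/(2\gamma+p)})$.

(b) Under $H_0$, the responses and the seed carry no further information about $f$. The posterior is therefore proportional to $e^{-\ell(f)}d\Pi$, where
$$\ell(f)=\sum_{i\le n}\{\log(1+e^{f(X_i)})-L_if(X_i)\}.$$
Let $Q_f(u)=\|u\|^2+\sum_iw(X_i)u(X_i)^2$. By Lemma 2(a), $Q_{\hat f}$ and $\hat Q$ agree within a $\mathcal D$-measurable factor $1+\delta_0$, with $\delta_0=o_P(1)$. Define $\delta$ by $1+\delta=(1+\delta_0)e^{\|f-\hat f\|_\infty}$. Since $|\log w-\log\hat w|\le|f-\hat f|$,
$$(1+\delta)^{-1}\hat Q\le Q_f\le(1+\delta)\hat Q,\qquad|w/\hat w-1|\le\delta .$$
By Fernique's theorem, $\|f\|_\infty$ has all exponential moments. Dominated convergence on the events $\{\|\hat f\|_\infty\le M,\ \delta_0\le1\}$ then gives $\mathbb E_*\delta^3=o_P(1)$.

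Put $F=\mu[rb]$. Then $\mathbb E_*F=0$, and the derivative of $F$ with respect to $f$ in the direction $u$ is $\mu[wbu]$.

The Brascamp–Lieb inequality states that $\operatorname{Var}F\le\mathbb E[\nabla F^{\mathsf T}(\nabla^2\varphi)^{-1}\nabla F]$ under a density $e^{-\varphi}$ with $\nabla^2\varphi\succ0$. Here it gives
$$\mathbb E_*F^2\le\mathbb E_*\sup_{u\in\mathcal U}\{2\mu[wbu]-Q_f(u)\}. \tag{3}$$
To justify this in infinite dimensions, expand $f$ in an orthonormal basis of $\mathcal U$ and apply the inequality to the truncated series. The series converges uniformly almost surely. Both integrands in (3), and $e^{-\ell}$, are bounded and continuous in $f$, so the inequality passes to the limit.

Let $a=\mu[\hat wb^2]/n$. In the dual norm of $\hat Q$, the functional $u\mapsto\mu[\hat wbu]$ has norm $\sqrt\Gamma\le\sqrt a$, and $u\mapsto\mu[(w-\hat w)bu]$ has norm at most $\delta\sqrt a$. So (3) gives
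$$\mathbb E_*F^2\le\mathbb E_*(1+\delta)(\sqrt\Gamma+\delta\sqrt a)^2\le\Gamma+a\,o_P(1), \tag{4}$$
where the $o_P(1)$ term does not depend on $b$. This proves (b).

(c) Let $u$ attain $\Gamma$, so that $\hat Q(u)=\mu[\hat wbu]=\Gamma$. Put $S=\langle u,f\rangle+\partial_u\ell(f)$, where $\langle u,f\rangle$ is the Paley–Wiener integral. Gaussian integration by parts gives $\mathbb E_*[SG]=\mathbb E_*\partial_uG$ for the functions $G$ used below, and $\partial_uS=Q_f(u)$. Taking $G=S$ and $G=F$,
$$\mathbb E_*S^2=\Gamma+o_P(1/n),\qquad\mathbb E_*SF=\mathbb E_*\mu[wbu]=\Gamma+o_P(1/n).$$
Together with (4), this gives $n\mathbb E_*(F-S)^2=o_P(1)$.

Now take $G=e^{\mathrm i\theta\sqrt nS}$. The function $\chi(\theta)=\mathbb E_*G$ satisfies $\chi'(\theta)=-\theta n\Gamma\chi(\theta)+o_P(1)$, uniformly on compact sets. Solving this equation proves (c). ∎

For the last lemma and the proofs of Theorems 2 and 3, the symbols $\lesssim$ and $\tilde O$ hide powers of $\log n$. Under Assumption 2, condition on fitting points $Z_1,\dots,Z_n$ satisfying part (b), and let $\mu_n$ be their empirical law. The variables $\xi_i=(L_i-\eta_i)/\sqrt{w_i}$ are independent, bounded and standardized. Put
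$$A_U(z)=\sum_iK_U(z,i)\,\xi_i/\sqrt{w_i}.$$

**Lemma 4.** *For $\omega=(z_1,z_2,z_3)$, let $\mathsf A_\omega\in\mathbb R^6$ list the values $A_U(z_j)/\rho$. Let $G:\mathbb R^6\to\mathbb R$ be odd, with derivatives of order at most three that are $\lesssim(1+|x|)^3$. Let $\nu$ be a signed measure such that each marginal of $|\nu|$ is $\lesssim\mu+\mu_n$. Then*
$$\sup_\omega|\mathbb EG(\mathsf A_\omega)|\lesssim\rho,\qquad\mathbb E\Big|\int G(\mathsf A_\omega)\,d\nu\Big|\lesssim\rho+D^{-1/2}.$$

*Proof.* Write $\mathsf A_\omega=\sum_il_{\omega i}\xi_i$. Assumption 2(b) and the symmetry $K_U(Z_j,i)/w_i=K_U(Z_i,j)/w_j$ give
$$|l_{\omega i}|\lesssim\rho,\qquad\sum_i|l_{\omega i}|\lesssim1/\rho,\qquad\int|l_{\omega i}|\,d|\nu|\lesssim1/(n\rho).$$
Thus $\sum_i|l_{\omega i}|^2\lesssim1$ and $\sum_i|l_{\omega i}|^3\lesssim\rho$. Replacing the $\xi_i$ one at a time by standard normal variables changes $\mathbb EG(\mathsf A_\omega)$ by $\tilde O(\rho)$ in total. The Gaussian expectation is zero because $G$ is odd.

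Resampling one $\xi_i$ changes the integral by $\tilde O(1/(n\rho))$ in $L^2$, by Minkowski's inequality. The Efron–Stein inequality then bounds its variance by $\tilde O(1/(n\rho^2))=\tilde O(1/D)$. ∎

## B Proofs of main results

### Proof of Theorem 1

Define the antisymmetric form
$$\mathcal R[b_1,b_2]=\frac12\iint b_1(z)b_2(z')\operatorname{sign}\{V(z)-V(z')\}\,d\mu\,d\mu .$$
Let $h^\circ$ be defined like $h$, with $\hat\eta$ in place of $\eta$ throughout, including in $P_2$ and $\pi_2$. It is $\mathcal D$-measurable, and $\|h^\circ-h\|_\infty=o_P(1)$. Since $e^{\hat f}(1-\eta)=\hat\eta-e^{\hat f}r$ and $\mathcal R[\hat\eta,\hat\eta]=0$,
$$\Delta=\frac{\mathcal R[\hat\eta-e^{\hat f}r,\ \hat\eta+r]}{\mu[\hat\eta-e^{\hat f}r]\,\mu[\hat\eta+r]}
=-\{1+o_P(1)\}\left(\mu[rh^\circ]+\frac{\mathcal R[e^{\hat f}r,r]}{\mu[\hat\eta]^2}\right). \tag{5}$$

Bounding the quadratic term by $\|r\|_2^2$ would require a rate for $r$, so we use the structure of ranks instead. Let $W$ be the randomized probability integral transform of $V(Z)$ under $\mu$. For odd integers $j$, put $\tilde b(j)=\mathbb E_{Z\sim\mu}[b(Z)e^{\mathrm i\pi jW}]$. The functions $e^{\mathrm i\pi jt}$ with $j$ odd form an orthonormal basis of $L^2[0,1]$, and $\frac12\operatorname{sign}(t)=\sum_je^{\mathrm i\pi jt}/(\mathrm i\pi j)$ on $(-1,1)$. Hence
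$$|\mathcal R[b_1,b_2]|\le\sum_j\frac{|\tilde b_1(j)||\tilde b_2(j)|}{|j|},\qquad\sup_t|\mu[b\,1(V\le t)]|\le\sum_j\frac{|\tilde b(j)|}{|j|}. \tag{6}$$

Let each of $b,b_1,b_2$ be $r$ times a $\mathcal D$-measurable function with sup norm $O_P(1)$. Lemma 3(b) gives $\mathbb E_*|\tilde b(j)|^2=O_P(1/n)$ uniformly in $j$. Use this for $|j|\le n$, and use the Cauchy–Schwarz and Bessel inequalities for $|j|>n$. The two sums in (6) are then $O_P(\log n/n)$ and $O_P(\log n/\sqrt n)$, respectively.

The second bound, applied to $r$ and $e^{\hat f}r$, proves (c). Indeed, the two laws compared there have $\mu$-densities proportional to $\hat\eta-e^{\hat f}r$ and $\hat\eta+r$.

The first bound and (5) give $\sqrt n\,\Delta=-\sqrt n\,\mu[rh^\circ]+o_P(1)$. Apply Lemma 3(c) with $b=h^\circ$. We have $m\Gamma/\sigma^2=\tau^2+o_P(1)$, and $\sigma$ is within $o_P(1)$ of a $\mathcal D$-measurable quantity. So, given $\mathcal D$, the variable $\sqrt m\,\Delta/\sigma$ is asymptotically $N(0,\tau^2)$. By Lemma 1 it is asymptotically independent of $N$. Lemma 2(b) now yields
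$$\mathbb P(\tilde T\le x\mid\mathcal D)\to\Phi(x)\quad\text{in probability}.$$
Martingale convergence gives $1(f\in\mathcal B)-\mathbb P(f\in\mathcal B\mid\mathcal D)\to0$ in $L^1$. Therefore $\mathbb P(\tilde T\le x,\,f\in\mathcal B)\to\Phi(x)\Pi(\mathcal B)$, which proves (a).

If $m=o(n)$, then $\sqrt m\,\Delta=o_P(1)$, and (b) follows from Lemma 1. ∎

### Proof of Proposition 1

(a) With $V=\hat g/g$, symmetrization gives
$$P_1[\hat gH]=\frac14\iint|V(z)-V(z')|\,dP_2\,dP_2\ge c\operatorname{Gini}(V).$$
Lemma 1 gives the conclusion.

(b) We have $\mu[|a-\mu[a]|]\le\operatorname{Gini}(a)$, and constant factors in the weights cancel in $\Delta$. So $\Delta$ changes by $O_P(\operatorname{Gini}(a))$, which proves the first claim.

For $V=a$, the numerator in (5) becomes $\mathcal R[a(\hat\eta-e^{\hat f}r),\hat\eta+r]$. By Lemma 3(b) and (6), this equals $\mathcal R[a\hat\eta,\hat\eta]+O_P(n^{-1/2})$. Moreover $\mathcal R[a\hat\eta,\hat\eta]\ge\frac14(\inf\hat\eta)^2\operatorname{Gini}(a)$. Lemma 1 applies again. ∎

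### Proof of Theorem 2

We condition on the fitting points, as in Lemma 4. By Assumption 2(c), each of
$$\rho,\qquad D^{-1/2},\qquad\beta/\rho,\qquad\sqrt n\,\rho^3,\qquad\sqrt n\,\beta^2/\rho,\qquad\sqrt n\,\rho\beta \tag{7}$$
is at most a negative power of $n$. The last is the geometric mean of the preceding two.

*Step 1: expansion of the classifiers.* Since $K_UA_U=A_U$, we have $\|A_U\|_\infty\le C\max_j|A_U(Z_j)|$. By Hoeffding's inequality, every fixed moment of $\|A_U\|_\infty/\rho$ is $\tilde O(1)$.

Define
$$N_i(t)=\frac{\operatorname{expit}(f_i+t)-\eta_i}{w_i}-t=(\tfrac12-\eta_i)t^2+O(|t|^3).$$
For $a_U=\hat f_U-f$, the likelihood equations are equivalent to
$$a_U=A_U+(K_Uf-f)-K_UN(a_U).$$
Here $\|K_Uf-f\|_\infty\le(1+C)\beta$. With probability tending to one, the right side is a contraction of a sup-norm ball of radius $\tilde O(\rho)$. Its fixed point gives the maximum likelihood estimate, by strict concavity. Substituting once more,
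$$a_U=A_U+B_U+\tilde O(\rho^3+\rho\beta),\qquad B_U=K_Uf-f-K_U\{(\tfrac12-\eta)A_U^2\}=\tilde O(\rho^2+\beta).$$
In particular, Lemmas 1 and 2 apply.

*Step 2: expansion of the bias.* Let $\Psi(t)=\Phi(t\log n/\sqrt2)-1/2$. This function is odd, and each of its derivatives is $\tilde O(1)$. For a function $s$, write $\partial s(z,z')=\{s(z)-s(z')\}/\rho$. Double integrals below are with respect to $P_2\otimes P_2$. Averaging over the dither and using $P_2[H]=0$,
$$P_2[e^{a_{\mathcal M}}]\,\Delta=\iint(e^{a_{\mathcal M}(z)}-1)\,\Psi\{\partial(a_{\mathcal M}-a_{\mathcal J})\}.$$
Put $t_1=\partial(A_{\mathcal M}-A_{\mathcal J})$ and $t_2=\partial(B_{\mathcal M}-B_{\mathcal J})$. By Taylor's theorem, the right side equals
$$\iint A_{\mathcal M}\Psi(t_1)+\iint\left\{(B_{\mathcal M}+\tfrac12A_{\mathcal M}^2)\Psi(t_1)+A_{\mathcal M}\Psi'(t_1)t_2\right\}+\tilde O\!\left(\frac{(\rho^2+\beta)^2}{\rho}\right),$$
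where $A_{\mathcal M}$ and $B_{\mathcal M}$ are evaluated at $z$. The remainder is $o(n^{-1/2})$ by (7).

The second integral is an odd function of $\xi$. On inserting the definition of $B_U$, it becomes $\rho^2+\beta$ times a finite sum of integrals of the form in Lemma 4. The functions $G$ are $\Psi(t_1)$, $x_1^2\Psi(t_1)$, $x_1\Psi'(t_1)$ and $x_1x_2^2\Psi'(t_1)$, where $x_1,x_2$ denote suitable coordinates of $\mathsf A_\omega$. In the terms containing $K_U\{(\frac12-\eta)A_U^2\}$, the third point of $\omega$ is $Z_j$, weighted by $K_U(z,j)$ or $K_U(z',j)$. Assumption 2(b) gives the required bounds on the marginals.

So the second integral is $\tilde O_P\{(\rho^2+\beta)(\rho+D^{-1/2})\}$, which is $o_P(n^{-1/2})$ by (7). Consequently
$$\sqrt n\,P_2[e^{a_{\mathcal M}}]\,\Delta=M+o_P(1),\qquad M=\sum_i\xi_ic_i(\xi),\qquad c_i=\sqrt{\frac n{w_i}}\iint K_{\mathcal M}(z,i)\Psi(t_1).$$

*Step 3: orthogonality.* Regard $c$ as a vector field on $\mathbb R^n$. It takes values in the subspace $E=\{(\sqrt{w_i}\,u(X_i))_i:u\in\mathcal M\}$. Shifting $\xi$ by an element of $E$ adds the same function $u$ to $A_{\mathcal M}$ and to $A_{\mathcal J}$, because $\mathcal M\subset\mathcal J$. Such a shift leaves $t_1$, and hence $c$, unchanged. It follows that
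$$\sum_i\partial_ic_i=0,\qquad\sum_ic_i\,\partial_iM=|c|^2, \tag{8}$$
where $\partial_i=\partial/\partial\xi_i$.

*Step 4: normal approximation.* Assumption 2(b) gives $|\partial_it_1|\lesssim\rho$ and $\iint|\partial_it_1|\lesssim1/(n\rho)$. Hence $|c_i|\le C/\sqrt n$, and for $1\le j\le3$,
$$|\partial_i^jc_i|\lesssim\frac{\rho^j}{\sqrt n},\qquad|\partial_i^jM|\lesssim\frac{\rho^{j-1}}{\sqrt n}\left(1+\frac{\|A_{\mathcal M}\|_\infty}\rho\right).$$
With $\kappa_i=\mathbb E\xi_i^3$, Taylor's theorem gives
$$\mathbb E[\xi_iG]=\mathbb E\partial_iG+\tfrac12\kappa_i\mathbb E\partial_i^2G+O\big(\mathbb E\sup|\partial_i^3G|\big),$$
where the supremum is over $\xi_i$ in the convex hull of its range. Take $G=c_ie^{\mathrm i\theta M}$, sum over $i$, and use (8). Uniformly for $\theta$ in compact sets,
$$\mathbb E[Me^{\mathrm i\theta M}]=\mathrm i\theta\,\mathbb E[|c|^2e^{\mathrm i\theta M}]+\tfrac12\mathbb E[Re^{\mathrm i\theta M}]+\tilde O(\rho+\sqrt n\rho^3),$$
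where
$$R=\sum_i\kappa_i\partial_i^2c_i=\sqrt n\iint\Big\{\sum_i\frac{\kappa_i}{\sqrt{w_i}}K_{\mathcal M}(z,i)(\partial_it_1)^2\Big\}\Psi''(t_1).$$
The expression in braces does not depend on $\xi$ and is $\tilde O(\rho^2)$. Since $\Psi''$ is odd, Lemma 4 gives $\mathbb E|R|\lesssim\sqrt n\rho^2(\rho+D^{-1/2})=\sqrt n\rho^3+\rho$.

Next, $|\partial_j|c|^2|\lesssim1/(n\rho)$, so $\operatorname{Var}|c|^2\lesssim1/D$ by Efron–Stein. Put $v_n=\mathbb E|c|^2=O(1)$. The characteristic function $\chi$ of $M$ satisfies $\chi'=-\theta v_n\chi+o(1)$. So $M$ is asymptotically $N(0,v_n)$.

*Step 5: the variance.* By the definition of least squares,
$$|c|^2=n\sup_{u\in\mathcal M}\Big\{2\iint u(z)\Psi(t_1)-\sum_iw_iu(X_i)^2\Big\}.$$
Replacing $t_1$ by $\partial(a_{\mathcal M}-a_{\mathcal J})$ changes $\Psi$ uniformly by $\tilde O(\rho+\beta/\rho)$. It turns the integral into $P_2[uH]=\mu[whu]$. Lemma 2(a) therefore gives $(m/n)|c|^2=\sigma^2\tau^2+o_P(1)$.

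The variance $\sigma^2$ is a Lipschitz function of $a_{\mathcal M}-a_{\mathcal J}\in L^1(\mu)$, with constant $\tilde O(1/\rho)$. Replacing this argument by $A_{\mathcal M}-A_{\mathcal J}$ changes $\sigma^2$ by $o_P(1)$, and the result has variance $\tilde O(1/D)$ by Efron–Stein. So $\sigma$ and $\tau$ are asymptotically nonrandom given the fitting points. Lemmas 1 and 2(b) now give $\tilde T\rightsquigarrow N(0,1)$.

For the last claim, Lemma 4 gives $|\mathbb Ec_i|\lesssim\rho/\sqrt n$. By Assumption 2(b),
$$\sum_j\sup_\xi|\partial_jc_i|\lesssim\frac1{\sqrt n\,\rho},\qquad\max_j\sup_\xi|\partial_jc_i|\lesssim\frac d{n^{3/2}\rho}.$$
Efron–Stein yields $\operatorname{Var}c_i\lesssim d/(nD)$. Hence $v_n\lesssim\rho^2+d/D$, which tends to zero when $d\le n^{-\epsilon}D$. ∎

### Proof of Theorem 3

Let $X$ be uniform on $\{1,\dots,d\}$ and let $L$ be a fair coin. Let $Y\in\{0,1\}$ have fixed probabilities $p_0,p_1$, to be chosen. Take the three variables independent, so that $f=0$. Let $\mathcal M$ contain all functions of $x$, and $\mathcal J$ all functions of $(x,y)$. These are partition bases, and $\beta=0$.

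Put $\lambda=n/D=\rho^{-2}$. Let $N_{x0},N_{x1}$ count the fitting points in cell $x$ with each label, and put $\delta_x=(N_{x1}-N_{x0})/\lambda$. With probability tending to one, every count is $\lambda+\tilde O(\sqrt\lambda)$, and $e^{\hat f(x)}-1=\delta_x+\tilde O(1/\lambda)$. By Chebyshev's inequality, the empirical variance of the $\delta_x$ is $\{2+o_P(1)\}/\lambda$. We condition on the counts.

Before dithering, the score at $(x,y)$ is $\log(1+\bar W_0)-\log(1+\bar W_1)$. Here $\bar W_l$ is the mean of $N_{xl}$ independent copies of $1(Y=y)/p_y-1$. This variable has variance $\nu=\nu_y=(1-p_y)/p_y$ and third moment $\nu(\nu-1)$. We replace $\log(1+t)$ by $q(t)=t-t^2/2+t^3/3$, which changes $\Delta$ by $\tilde O_P(\lambda^{-2})$.

Consider such a mean $\bar W$ of $N\asymp\lambda$ terms, and let $|\theta|\le\sqrt\lambda\log^3n$. Expand $e^{\mathrm i\theta\{q(\bar W)-\bar W\}}$ in powers of $\bar W$, and compute $\mathbb E[\bar W^je^{\mathrm i\theta\bar W}]$ by differentiating the cumulant series of $\bar W$. In the resulting expansion, with $\theta/\sqrt\lambda$ held fixed, even powers of $\lambda^{-1/2}$ have real coefficients and odd powers have imaginary coefficients. This gives
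$$\operatorname{Re}\mathbb Ee^{\mathrm i\theta q(\bar W)}=e^{-\theta^2\nu/2N}+\tilde O(\lambda^{-1}),$$
$$\operatorname{Im}\mathbb Ee^{\mathrm i\theta q(\bar W)}=e^{-\theta^2\nu/2N}\left\{-\frac{\theta\nu}{2N}+\frac{\theta^3\nu(2\nu+1)}{6N^2}\right\}+\tilde O(\lambda^{-3/2}).$$

For $x\ne x'$, let $S$ be the difference between the scores at $(x,y)$ and $(x',y')$, and write $\nu'=\nu_{y'}$. The four means in $S$ are independent. Multiplying their characteristic functions at $\theta=t\sqrt\lambda$ gives
$$\operatorname{Im}\mathbb Ee^{\mathrm it\sqrt\lambda S}=\lambda^{-1/2}\,t\,e^{-t^2(\nu+\nu')}\{\delta_xa_\nu(t)-\delta_{x'}a_{\nu'}(t)\}+\tilde O(\lambda^{-3/2}),$$
where $a_\nu(t)=-\nu/2+t^2\nu(2\nu+1)/3$. By Fourier inversion,
$$\mathbb E\Psi(S/\rho)=\frac1\pi\int_0^\infty\operatorname{Im}\mathbb Ee^{\mathrm it\sqrt\lambda S}\;e^{-t^2/\log^2n}\,\frac{dt}t .$$
The ranges $t<\lambda^{-2}$ and $t>\log^3n$ contribute $\tilde O(\lambda^{-2})$. Hence
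$$\mathbb E\Psi(S/\rho)=\lambda^{-1/2}\{\delta_xc_n(\nu,\nu')-\delta_{x'}c_n(\nu',\nu)\}+\tilde O(\lambda^{-3/2}),$$
where
$$c_n(\nu,\nu')\to\frac1\pi\int_0^\infty e^{-t^2(\nu+\nu')}a_\nu(t)\,dt=\frac{\nu(1-\nu-3\nu')}{12\sqrt\pi\,(\nu+\nu')^{3/2}}.$$

Let $\bar c$ be the average of this limit over $(y,y')$, with weights $p_yp_{y'}$. As $p_0\to0$, the term $y=y'=1$ is positive and of order $p_0^{-1/2}$, while the other three are $O(p_0^{1/2})$. Fix $p_0$ so that $\bar c>0$.

Now sum over pairs of cells in the formula for $P_2[e^{\hat f}]\Delta$ from Step 2 of the previous proof. The terms with $x=x'$ vanish by antisymmetry. The conditional mean of the rest is
$$\{\bar c+o(1)\}\lambda^{-1/2}\frac1{d^2}\sum_{x,x'}\delta_x(\delta_x-\delta_{x'})+\tilde O(\lambda^{-2})=\{2\bar c+o_P(1)\}\lambda^{-3/2}.$$
Changing the responses in one cell changes the sum by $\tilde O(\lambda^{-1/2}/d)$, so its conditional variance is $\tilde O(1/n)$. Since $D^{3/2}/n\ge n^{3\epsilon/2}$,
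$$\sqrt n\,\Delta=\{2\bar c+o_P(1)\}\,D^{3/2}/n\to\infty .$$
Lemmas 1 and 2 and the bound (1) finish the proof. ∎

### Proof of Proposition 2

The law of $(f,\mathcal D)$ under the alternative has density
$$\Lambda=\prod_{i\le n}\{1+n^{-1/2}(L_i-\eta_i)\psi(Z_i)\}$$
with respect to its law under the null. The second moment of $\Lambda$ is bounded, so all $o_P$ and $O_P$ statements carry over to the alternative.

Under the null, the variables $\psi(Z_i)$ are independent and centered given $f$ and the pairs $(X_i,L_i)$. Hence $n^{-1/2}\sum_i(\eta_i-\hat\eta_i)\psi(Z_i)=o_P(1)$. Expanding the logarithm shows that replacing $\eta$ by $\hat\eta$ changes $\log\Lambda$ by $o_P(1)$. By uniform integrability, $\mathbb E|\Lambda-\mathbb E_*\Lambda|\to0$. The conditional normal limit in Lemma 3(c) therefore also holds under the alternative.

Identity (5) now holds with $r+n^{-1/2}w\psi$ in place of $r$. The new quadratic terms are $O_P(n^{-1/2}\|r\|_\infty+n^{-1})=o_P(n^{-1/2})$. The new linear term adds $\delta_n+o_P(1)$ to $\sqrt m\,\Delta/\sigma$. Lemmas 1 and 2 give the first claim. The second claim follows from the same computation with $\hat\eta=\eta$ and $r=0$. ∎
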